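# Risk-Robust Equilibrium Selection and Steering on Networks in Generic Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which long-run predictions of evolutionary learning survive when the agents' risk attitudes and their interaction network are unknown, and which outcomes can be produced by choosing them. The setting is a symmetric $k$-action coordination game with pairwise distinct payoffs, played on a finite weighted network. We first prove an exact characterization under best response with mutations. An equilibrium is stochastically stable, not necessarily uniquely, for every network and every profile of monotone risk attitudes if and only if it is *super-dominant*. This is an ordinal condition on the payoff matrix that extends the known $2\times2$ notion, and it is necessary already for undirected networks of expected-utility agents. We then show that, without a super-dominant equilibrium, there is a set of at least two actions, closed under undominated responses, each of which is *implementable*. This means that, along a suitable sequence of directed networks and risk attitudes, all but a vanishing fraction of the agents play the action in the long run. The same sequence works for every noisy best-response protocol whose mistake costs are a nondecreasing function of the payoff loss. Finally, we draw payoffs independently and uniformly, conditioned on forming a coordination game. With probability tending to one as $k\to\infty$, *every one of the $k$ equilibrium actions* is implementable by agents who all use the entropic risk measure.

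**Keywords:** Risk Attitudes, Stochastic Stability, Networks, Super-Dominance, Equilibrium Selection

## 1 Introduction

Evolutionary models select among strict equilibria by asking which convention prevails when mistakes are rare [3, 4, 5]. The answer depends on how agents evaluate the lotteries created by their opponents' behavior. An observer seldom knows these risk attitudes, while a designer of learning agents may be able to set them.

Mohammadi, Gao, and Zhang [1] studied both sides of this issue for the entropic risk measure (ERM). In $2\times2$ coordination games, they showed that the risk parameter moves selection between the maximin and the payoff-dominant equilibrium, and that a super-dominant equilibrium is selected whatever the parameter. For $k$ actions, they gave sufficient conditions for selection at large positive and large negative parameters. Two questions remain. *Exactly which equilibria are selected regardless of risk attitudes? And when there is no such equilibrium, how far can the outcome be steered?* We study these questions for any number of actions, allowing heterogeneous attitudes and arbitrary weighted networks.

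Earlier work on risk-robustness gives sufficient conditions. Super-dominance is due to Sawa and Wu [6], and Nax and Newton [7] studied when changes in risk attitude preserve risk dominance. Well-mixed $2\times2$ games with two entropic types are analyzed in [2]. For given utilities, half-dominance ensures selection in well-mixed populations [10]. Pęski [8] extended this to networks through an asymmetry property of the dynamics, which Newton [9] developed for heterogeneous behavioral rules. On the side of steering, selection is known to depend on the network [11]. It can also be redirected by making mutation rates state-dependent [12] or by adding dominated strategies [13]. Here the game is fixed, and the designer does not choose the noise model.

Our results concern coordination games with pairwise distinct payoffs. The first is a characterization (Theorem 7). Under best response with mutations, the equilibrium $(i,i)$ is stochastically stable for all networks and all monotone risk attitudes if and only if $a_{ii}$ is the largest payoff and
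$$a_{ij}>\min\{a_{ti},a_{tj}\}\qquad\text{for all } j,t\ne i .$$
Sufficiency combines a stochastic-dominance observation with Pęski's principle. The new part is necessity: a single violated inequality can be exploited on an undirected network. In particular, it is not enough to super-dominate every rival equilibrium in the $2\times2$ sense.

The other two results describe what happens when the condition fails. On directed networks, a designer can then implement every action in a nontrivial set that is closed under undominated responses, and one design serves all the protocols we consider (Theorem 8). In a large random coordination game, with probability tending to one, entropic agents suffice and every equilibrium action can be implemented, including the one with the lowest coordinated payoff (Theorem 10). Thus, once the network can be chosen, entropic risk parameters typically reach far beyond the payoff-dominant and maximin equilibria.

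The constructions treat an agent as a logic gate whose truth table is set by her risk attitude. From such gates we build a circuit that a few mistakes can move toward a target action but cannot move away from it. We protect the circuit against other mistakes by replication, an idea due to von Neumann [16].

## 2 Preliminaries

Let $S=\{1,\dots,k\}$ with $k\ge2$, and let $a_{tx}$ be the payoff to action $t$ against action $x$.

**Assumption 1.** The game is a *coordination game*: $a_{xx}>a_{tx}$ whenever $t\neq x$. Its $k^2$ payoffs are pairwise distinct.

This assumption is in force throughout. We label the actions so that
$$a_{11}>a_{22}>\dots>a_{kk}.$$
Then $(1,1)$ is payoff-dominant and $a_{11}$ is the largest payoff. For actions $x,y$, define
$$\sigma(x,y):=\max_{t\in S}\min\{a_{tx},a_{ty}\},$$
and let $m(x,y)$ be the unique maximizer, that is, the maximin response to $\{x,y\}$.

**Definition 1 (Super-dominance).** The equilibrium $(i,i)$ is *super-dominant* if $a_{ii}$ is the largest payoff and $a_{ij}>\min\{a_{ti},a_{tj}\}$ for all $j,t\ne i$. Equivalently, $i=1$ and $m(1,j)=1$ for every $j$.

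For $k=2$ this reads $a_{11}>a_{22}$ and $a_{12}>a_{21}$, as in [1, 6]. Following [1], $(i,i)$ is *strongly maximin* if $\min_x a_{ix}>\max_{t\ne i}a_{ti}$. An equilibrium that is payoff-dominant and strongly maximin is super-dominant.

**Definition 2 (Closed sets).** An action $t$ is *undominated on* $T\subseteq S$ if, for every $t'\ne t$, some $y\in T$ satisfies $a_{ty}>a_{t'y}$. A set $T$ is *closed* if it contains every action that is undominated on $T$. The smallest closed set containing $T$ is denoted by $\operatorname{cl}T$.

An action that is undominated on $T$ is undominated on every superset of $T$. Hence $\operatorname{cl}T$ is obtained by repeatedly adding undominated actions. Closed sets are an ordinal version of the curb sets of [18].

## 3 Risk-Sensitive Dynamics on Networks & Stochastic Stability

### 3.1 Risk-Sensitive Dynamics

**Definition 3 (Risk attitudes).** A *risk attitude* is a real-valued function $\rho$ of finitely supported payoff lotteries that is strictly increasing in first-order stochastic dominance. It is of *expected-utility* type if it is an increasing transformation of $\mathbb E[u(R)]$ for some strictly increasing $u$. It is *entropic* if $\rho(R)=\beta^{-1}\log\mathbb E[e^{\beta R}]$ for some $\beta\in\mathbb R$, where $\beta=0$ means $\mathbb E[R]$.

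Entropic attitudes are of expected-utility type.

**Definition 4 (Societies).** A *society* consists of a finite set $I$ of agents, an attitude $\rho_p$ for each $p\in I$, and weights $w_{pq}\ge0$ with $w_{pp}=0$ and $\sum_qw_{pq}=1$. It is *undirected* if $w_{pq}=g_{pq}/\sum_{q'}g_{pq'}$ for a symmetric nonnegative matrix $g$.

A state is a profile $\omega\in S^I$, and $\mathbf i$ denotes the state in which everyone plays $i$. At $\omega$, agent $p$ faces the action distribution $\pi_p(\omega)=\sum_qw_{pq}\delta_{\omega_q}$. Let $L_t(\pi)$ be the lottery that pays $a_{tx}$ with probability $\pi(x)$. Agent $p$ values action $t$ at
$$F_{p,t}(\omega):=\rho_p\bigl(L_t(\pi_p(\omega))\bigr).$$

At each step one uniformly chosen agent $p$ revises. She picks $t$ with a probability $P^\eta_p(t\mid\omega)>0$ that satisfies
$$\lim_{\eta\to0}-\eta\log P_p^\eta(t\mid\omega)=c\Bigl(\max_sF_{p,s}(\omega)-F_{p,t}(\omega)\Bigr).$$
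As in [1], the cost function $c:\mathbb R\to[0,\infty)$ is nondecreasing, zero on $(-\infty,0]$, and positive on $(0,\infty)$. We call $c$ the *protocol*. Best response with mutations (BRM) has $c(d)=\mathbf 1_{\{d>0\}}$, and logit choice has $c(d)=\max\{d,0\}$. A revision of positive cost is a *mistake*.

The first lemma explains the role of Definition 1. Its proof is in Appendix A.1.

**Lemma 1.** *Suppose that $(1,1)$ is super-dominant, and let $t\ne1$.*

*(I) If $\pi(1)\ge\frac12$, then $L_1(\pi)$ strictly first-order dominates $L_t(\pi)$.*

*(II) If $(1,1)$ is also strongly maximin and $\pi(1)+\pi'(1)\ge1$, then $L_1(\pi)$ first-order dominates $L_t(\pi')$.*

### 3.2 A Framework for Stochastic-Stability Analysis

Let $\mu^\eta$ be the stationary distribution. A state $\omega$ is *stochastically stable* if $\eta\log\mu^\eta(\omega)\to0$ as $\eta\to0$. By the Markov-chain tree formula, this property depends only on the costs, and the total mass of the other states vanishes. For BRM and logit choice it is equivalent to $\lim_{\eta\to0}\mu^\eta(\omega)>0$.

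The *zero-noise dynamics* allow exactly the revisions to best responses. The cost of a path is the sum of the costs of its revisions. We use two standard results.

**Theorem 2 (Young [4]; Ellison [10]).**

*(I) Form the complete directed graph on the recurrent classes of the zero-noise dynamics, and weight each edge by the least cost of a path between its endpoints. Consider all spanning trees directed toward a root. The stochastically stable states are the members of the roots of the minimum-weight trees.*

*(II) Let $\Omega$ be a union of recurrent classes. Its basin is the set of states from which the zero-noise dynamics reach $\Omega$ almost surely. Its radius is the least cost of a path from $\Omega$ that leaves the basin. Its coradius is the maximum, over all states, of the least cost of reaching $\Omega$. If the radius exceeds the coradius, then $\Omega$ contains every stochastically stable state.*

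**Definition 5 (Implementability).** An action $t$ is *implementable* if there are societies $\mathcal S_N$ and numbers $\alpha_N\to0$ with the following property. For every protocol $c$ and all sufficiently large $N$, a fraction at least $1-\alpha_N$ of the agents play $t$ in every stochastically stable state of $\mathcal S_N$.

The societies may be directed, and they are chosen before the protocol.

### 3.3 Gates and Ratchets

A *gate* is a risk attitude together with a probability vector $(w_1,\dots,w_n)$. Its outputs on the inputs $(x_1,\dots,x_n)\in S^n$ are the best responses to $\sum_lw_l\delta_{x_l}$. An equation for the output of a gate always asserts that this best response is unique. We call $t$ *$\varphi$-safe against $(x,y)$* if $\min\{a_{tx},a_{ty}\}>\varphi$.

The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 3 (Expected-utility gates).** *For every action $r$ and threshold $\varphi<a_{11}$, there are two-input expected-utility gates with the following outputs.*

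*(I) $\mathsf{Keep}_r(x,y)=x$ if $x\le r$, and $\mathsf{Keep}_r(x,y)=y$ if $y\le r<x$.*

*(II) $\mathsf{Pass}_\varphi(x,1)$ is $x$ if $a_{1x}\le\varphi<a_{xx}$, and is $1$ otherwise. $\mathsf{Veto}(x,y)$ is $1$ if $y=1$, and is $x$ otherwise.*

*(III) If $\sigma(x,y)>\varphi$, then $\mathsf{Sat}_\varphi(x,y)$ is the $\varphi$-safe action $t$ with the largest $a_{tx}$.*

*(IV) If $a_{xx}>\varphi$, then $\mathsf{Min}_\varphi(x,y)$ is $m(x,y)$ when $\sigma(x,y)>\varphi$, and is $x$ otherwise.*

*(V) If $a_{rr}>\varphi$, there is a gate $\mathsf{Min}_{\varphi,r}$ such that:*

- *whenever exactly one action is $\varphi$-safe against the inputs, that action is the output;*
- *$\mathsf{Min}_{\varphi,r}(r,y)=r$ if $a_{ry}>\varphi$ or $\sigma(r,y)\le\varphi$;*
- *$\mathsf{Min}_{\varphi,r}(r,y)=m(r,y)$ if $a_{ry}\le\varphi<\sigma(r,y)$ and $y>r$.*

Taking $\varphi$ below all payoffs in (IV) gives a gate that computes $m$.

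**Lemma 4 (Entropic gates).**

*(I) If $t$ is undominated on $T$, then some entropic gate has the unique output $t$ when its inputs are the members of $T$.*

*(II) For every $\tau>0$ there are entropic gates $\mathsf{Opt}_\tau$ and $\mathsf{Pes}_\tau$ with the following outputs on $(x,y)$. The first returns the maximizer over $t$ of $\max\{a_{tx},a_{ty}-\tau\}$, and the second returns the maximizer of $\min\{a_{tx},a_{ty}+\tau\}$, whenever that maximizer is unique.*

Part (I) is a form of the known link between pure-strategy dominance and extreme risk aversion [14, 15]. The following lemma isolates the weakness of an equilibrium that is not super-dominant.

**Lemma 5.** *Suppose that $(1,1)$ is not super-dominant. Among the actions $j$ with $m(1,j)\ne1$, choose the one that minimizes $a_{1j}$, and put $\theta:=a_{1j}$.*

*(I) If $a_{1x}<\theta$, then $m(1,x)=1$ and $\sigma(1,x)<\theta$.*

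*(II) The action $s:=\mathsf{Sat}_\theta(1,j)$ differs from $1$, and $\mathsf{Sat}_\theta(s,1)=\mathsf{Sat}_\theta(s,j)=s$.*

*Proof.* Part (I) follows from the choice of $j$, since $m(1,x)=1$ gives $\sigma(1,x)=a_{1x}$.

For (II), we have $\sigma(1,j)>\theta$, and action $1$ is not $\theta$-safe against $(1,j)$. So $s$ is well defined, $s\neq1$, and $a_{s1},a_{sj}>\theta$. If $a_{ss}\le\theta$, then $a_{1s}<a_{ss}\le\theta<a_{s1}$. This gives $a_{1s}<\theta$ and $m(1,s)\ne1$, contradicting (I). Thus $s$ is $\theta$-safe against both $(s,1)$ and $(s,j)$, and it has the largest entry in column $s$. ∎

A *formula* is a finite rooted tree with gates at its internal nodes. Each leaf is the variable $z$, the constant $1$, or a *free input* $\star$. For a formula $\Phi$, let $\Phi(z)\subseteq S$ be the set of possible values at the root. Here all variable leaves take the same value $z$, the free inputs vary independently over $S$, and ties are broken arbitrarily.

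**Definition 6 (Ratchets).** A formula $\Phi$ is a *ratchet toward $r$* if $\Phi(r)=\{r\}$ and every $z_0\in S$ starts a finite sequence $z_0,z_1,\dots$ with $z_{n+1}\in\Phi(z_n)$ that ends at $r$.

**Proposition 6.** *If $\Phi$ is a ratchet toward $r$, then every $t\in\operatorname{cl}\{1,r\}$ is implementable. The societies use only entropic attitudes and the attitudes appearing in $\Phi$.*

*Proof.* Repeated use of Lemma 4(I) gives a formula $\Psi$, with entropic gates and no free inputs, such that $\Psi(r)=\{t\}$.

The society $\mathcal S_N$ contains one *hub* for each free input of $\Phi$, one additional hub $h_0$, and $N$ identical *cells*. Each cell contains:

- a *$1$-reader* and a *$z$-reader*;
- one agent for each gate of $\Phi$ and $\Psi$, connected as in these formulas, with the leaves $1$ and $z$ supplied by the cell's readers and each free input supplied by its hub;
- an *optimist*, who puts weight $\frac12$ on the cell's $1$-reader and weight $\frac12$ on $h_0$;
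- $N$ *followers*, who observe only the root of the cell's copy of $\Psi$.

The optimists are entropic, with $\beta$ so large that $1$ is their unique best response whenever one of their inputs is $1$. This is possible because $a_{11}$ is the largest payoff. Every $1$-reader observes the $N$ optimists uniformly, and every $z$-reader observes the $N$ roots of the copies of $\Phi$ uniformly. The hubs observe one fixed optimist. Readers, followers, and hubs are risk-neutral. The followers form a fraction $1-O(1/N)$ of the society.

Call an action *admissible* for an agent in a cell if it can arise at her position when the readers play $1$ and $r$ and the hubs play arbitrarily. The only admissible action is $1$ for an optimist, $r$ for a root of $\Phi$, and $t$ for a follower. Since formulas are trees, every best response to admissible inputs is admissible. Let $Z$ be the set of states in which all agents in cells play admissibly. It is closed under the zero-noise dynamics. Let $\Omega$ be the union of the recurrent classes in $Z$.

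We first bound the coradius. From any state, move $h_0$ to $1$, update the optimists, and then update the $1$-readers. All $z$-readers face the same distribution, so they can choose a common best response $z_0$. Set the hubs suitably and update each copy of $\Phi$ from the leaves to the root, so that every root plays the next element $z_1$ of a sequence from Definition 6. After at most $k$ such rounds, every root plays $r$. One further sweep of best responses, starting with the readers, reaches $Z$. Only hubs have made mistakes, so the coradius is bounded independently of $N$.

For the radius, choose $\delta>0$ such that an action played with frequency at least $1-\delta$ is the unique risk-neutral best response. Choose $\gamma>0$ no larger than the loss from any mistake in this situation. Agents in cells other than readers face a finite set of distributions that does not depend on $N$, so we may also take $\gamma$ no larger than any of their positive losses.

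Consider a path from $Z$, and call a cell *tainted* once one of its agents has made a mistake. While at most $\delta N$ cells are tainted, induction along the path shows that all untainted cells play admissibly. Indeed, every reader then sees the correct action with frequency at least $1-\delta$. Zero-cost revisions taint no further cell, and a sweep of best responses leads from any such state to $Z$. These states therefore lie in the basin of $\Omega$. Leaving the basin requires tainting more than $\delta N$ cells, at a total cost of at least $\delta Nc(\gamma)$.

For large $N$ the radius exceeds the coradius. By Theorem 2(II), all followers play $t$ in every stochastically stable state. ∎

## 4 Risk-Robust Equilibrium Selection

**Theorem 7 (Characterization of robust selection).** *Under Assumption 1, the following statements about an action $i$ are equivalent.*

*(I) The equilibrium $(i,i)$ is super-dominant.*

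*(II) Under BRM, the state $\mathbf i$ is stochastically stable in every society.*

*(III) Under BRM, the state $\mathbf i$ is stochastically stable in every undirected society of expected-utility agents.*

*Moreover, if $(i,i)$ is super-dominant and strongly maximin, then $\mathbf i$ is stochastically stable in every society under every protocol.*

*Proof.* Clearly (II) implies (III).

**(I) implies (II), and the final claim.** This direction is an instance of the asymmetry principle of [8], and we give a short direct proof. Here $i=1$. Put
$$g_p(\omega):=F_{p,1}(\omega)-\max_{t\ne1}F_{p,t}(\omega),\qquad f(d):=c(d)-c(-d).$$
Call $\omega$ and $\omega'$ *associated* if every agent plays $1$ in at least one of them. For such a pair, $\pi_p(\omega)(1)+\pi_p(\omega')(1)\ge1$, and we claim that
$$f(g_p(\omega))+f(g_p(\omega'))\ge0. \tag{1}$$
Under BRM, $f$ is the sign function, and one of its two arguments is positive by Lemma 1(I). In the strongly maximin case, applying Lemma 1(II) in both directions gives $g_p(\omega)+g_p(\omega')\ge0$. Then (1) follows because $f$ is odd and nondecreasing.

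Stochastic stability depends only on the costs. We may therefore take $P^\eta_p(t\mid\omega)$ proportional to $e^{-\text{cost}/\eta}$, with an additional factor $k-1$ for $t=1$. The odds of choosing $1$ are then at least $e^{f(g_p(\omega))/\eta}$. By (1), associated states satisfy
$$P_p^\eta(1\mid\omega)+P_p^\eta(1\mid\omega')\ge1.$$

For $Y\subseteq I$, let $b_p(Y)\in(0,1)$ be the minimum of $P_p^\eta(1\mid\omega)$ over states in which all members of $Y$ play $1$. This quantity is nondecreasing in $Y$ and does not depend on whether $p\in Y$. Moreover,
$$b_p(Y)+b_p(Y')\ge1\qquad\text{whenever }Y\cup Y'=I. \tag{2}$$
Consider the chain on subsets of $I$ in which the revising agent $p$ is placed in $Y$ with probability $b_p(Y)$ and is removed otherwise. Let $\nu$ be its stationary distribution. It can be coupled with the learning process so that all members of $Y$ always play $1$. Hence $\mu^\eta(\mathbf 1)\ge\nu(Y=I)$.

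By (2), two copies of this chain can be coupled so that their union is always $I$. Therefore $\nu(p\in Y)\ge\frac12$ for each $p$. Harris's inequality [17] states that increasing events are positively correlated under the stationary law of a finite irreducible spin system with monotone rates and single-site flips. Applied to the continuous-time version of the chain, it gives
$$\mu^\eta(\mathbf 1)\ge\nu(Y=I)\ge2^{-|I|}\qquad\text{for every }\eta>0.$$
Thus $\mathbf 1$ is stochastically stable.

**(III) implies (I).** First take three of the optimists from Proposition 6 on a triangle with equal weights. The state $\mathbf 1$ has coradius at most $1$ and radius at least $2$. It is the only stochastically stable state, so (III) forces $i=1$.

Now suppose that $(1,1)$ is not super-dominant, and take $j,\theta,s$ from Lemma 5. We construct a society with six ordered groups. The first consists of $N$ risk-neutral *anchors*, each of whom observes the other anchors uniformly. The second is a single risk-neutral hub $h$, who observes the anchors uniformly. The remaining four groups consist of agents $p_n^1,\dots,p_n^4$, for $n=1,\dots,N$, with the gates
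$$\begin{aligned}
p_n^1&=\mathsf{Pass}_\theta(h,\text{anchors}), & p_n^2&=m(p_n^1,\text{anchors}),\\
p_n^3&=\mathsf{Veto}(p_n^1,p_n^2), & p_n^4&=\mathsf{Sat}_\theta\bigl(\{p_{n'}^4:n'\ne n\},\,p_n^3\bigr).
\end{aligned}$$
When an input is a set of agents, its weight is divided equally among them.

All best responses used below are strict, with margins independent of $N$. Fix $N$ so large that they are unaffected when one anchor or one member of the last group deviates.

To make the society undirected, let $p$ belong to group $l$ and set $g_{pq}=g_{qp}=\zeta^lw_{pq}$ for every $q$ whom $p$ observes. This is consistent, because each agent observes only earlier groups or, symmetrically, her own group. As $\zeta\to0$, the normalized weights converge to $w$. For small $\zeta$, the strict best responses are again unaffected.

Let $\omega^*$ be the state in which the last group plays $s$ and everyone else plays $1$. Both $\mathbf 1$ and $\omega^*$ are absorbing for the zero-noise dynamics, the latter by Lemma 5(II).

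*One mistake leads from $\mathbf 1$ to $\omega^*$.* Let $h$ switch to $j$. Then each $p_n^1$ switches to $j$, each $p_n^2$ to $m(1,j)\ne1$, and each $p_n^3$ to $j$. We have $\mathsf{Sat}_\theta(1,j)=\mathsf{Sat}_\theta(s,j)=s$. By linearity of expected utility, the output is also $s$ when the first input is any mixture of $1$ and $s$. So the members of the last group can switch to $s$ one at a time. Afterwards $h$ and the three intermediate groups return to $1$ by best responses.

*Leaving the basin of $\omega^*$ takes at least two mistakes.* Suppose that a path from $\omega^*$ contains exactly one mistake.

- If the mistake is made by an anchor or a member of the last group, nobody else changes action.
- If it is made by $p_n^1$, $p_n^2$, or $p_n^3$, then only agents with the same index $n$ can change action.
- If $h$ switches to $j$, then every $p_n^1$, and hence every $p_n^3$, stays in $\{1,j\}$. The last group stays at $s$ by Lemma 5(II).
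- If $h$ switches to $x\ne j$, then $p_n^1$ can leave $1$ only for $x$, and only if $a_{1x}<\theta$. By Lemma 5(I), every $p_n^2$ stays at $1$. Hence every $p_n^3$ stays at $1$, and the last group stays at $s$.

In each case, updating the groups in order leads from every state on the path back to $\omega^*$.

Take any tree rooted at $\mathbf 1$ in Theorem 2(I). Delete the edge leaving $\omega^*$, which has weight at least $2$, and add the edge $\mathbf 1\to\omega^*$, which has weight $1$. The result is a strictly lighter tree rooted at $\omega^*$. So $\mathbf 1$ is not stochastically stable, and (III) fails. ∎

Theorem 7 reduces a requirement on all networks and all risk attitudes to a comparison of payoff entries. The two parts of the condition correspond to the two ends of the entropic family. Action $1$ must be the response to an equal mixture of $1$ and any other action, both as $\beta\to+\infty$ and as $\beta\to-\infty$.

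For example, consider
$$A=\begin{pmatrix}9&6&2\\4&7&3\\1&0&5\end{pmatrix}.$$
The equilibrium $(1,1)$ is super-dominant in both $2\times2$ subgames that contain it, and it is half-dominant for risk-neutral agents. However, $m(1,3)=2$, because action $2$ guarantees $3$ against $\{1,3\}$ while action $1$ guarantees only $2$. So there is an undirected society in which $\mathbf 1$ is not stochastically stable.

*Remark 1.* Uniqueness cannot be added to (II): for two agents who observe each other, all $k$ conventions are stochastically stable under BRM.

*Remark 2.* Super-dominance alone does not suffice for every protocol. In
$$A'=\begin{pmatrix}9&3&6\\1&8&5\\4&2&7\end{pmatrix},$$
the equilibrium $(1,1)$ is super-dominant but not strongly maximin. Let two agents observe each other and use logit choice with $\rho(R)=\mathbb E[R+100\cdot\mathbf 1_{\{R\ge4\}}]$. The route $\mathbf 1\to\mathbf 3\to\mathbf 2$ costs $5+2$, while leaving $\mathbf 2$ costs at least $105$. Thus only $\mathbf 2$ is stochastically stable.

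## 5 Steering Without Super-Dominance

The preceding construction compares one mistake with two, so it is specific to BRM. We now build a ratchet, which works under every protocol.

**Theorem 8 (Steering).** *Under Assumption 1, action $1$ is implementable. Moreover:*

*(I) If $(1,1)$ is super-dominant, then no other action is implementable.*

*(II) Otherwise, there is an action $r\ne1$ such that every action in $\operatorname{cl}\{1,r\}$ is implementable by expected-utility agents.*

*Proof.* The formula $\mathsf{Keep}_1(z,1)$ is a ratchet toward $1$, so the first claim follows from Proposition 6. Part (I) follows from Theorem 7.

For (II), take $j$ and $\theta$ from Lemma 5. Given a formula $G$ and an action $s\in G(1)$, call an action $e\ne1$ a *trap* if
$$e\le s,\qquad G(e)\subseteq\{e,\dots,k\},\qquad\text{and}\qquad s\notin G(e)\text{ unless }e=s. \tag{3}$$
We first construct $G$ and $s$ for which a trap exists, and then convert them into a ratchet.

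**Step 1: filtering a free input.** Define
$$J:=\{x\le j: a_{1x}\le\theta\},\qquad \Pi(x):=\mathsf{Pass}_\theta\bigl(\mathsf{Keep}_j(x,1),1\bigr).$$
Then $j\in J$ and $1\notin J$, and each $x\in J$ has $a_{xx}\ge a_{jj}>\theta$. Thus $\Pi$ fixes the members of $J$ and sends every other action to $1$.

If $J=\{j\}$, take $G(z)=\mathsf{Sat}_\theta(z,\Pi(\star))$ and $s=\mathsf{Sat}_\theta(1,j)$. Lemma 5(II) gives $G(s)=\{s\}$, so $s$ is a trap.

**Step 2: a trap when $J\ne\{j\}$.** Put
$$\ell:=\min J<j,\qquad s:=m(1,j),\qquad \sigma^*:=\sigma(1,j),\qquad e:=\min\{\ell,s\}.$$
By Lemma 5(I), $\sigma(1,\ell)<\theta<a_{s1}$. It follows that
$$a_{s\ell}<\theta, \tag{4}$$
and in particular $s\ne\ell$.

Let $\varphi\ge\theta$ be the largest payoff below $\sigma^*$. Put $\psi:=\varphi$ if $s=j$, and $\psi:=\sigma^*$ otherwise. In both cases $a_{jj}>\psi$, and Lemma 3(IV) gives $\mathsf{Min}_\psi(j,1)=j$. Define
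$$Q_z(y):=\Pi\bigl(\mathsf{Min}_\psi(y,z)\bigr),\qquad G(z):=\mathsf{Min}_{\varphi,e}\bigl(z,\;Q_z^{\,k}(\Pi(\star))\bigr),$$
where $Q_z^k$ is the $k$-fold composition of $Q_z$. The last gate exists because $a_{ee}>a_{jj}>\varphi$.

Since $Q_1(j)=j$ and $s$ is the only $\varphi$-safe action against $(1,j)$, we have $s\in G(1)$. We show that $e$ is a trap.

Every $y\in J\cup\{1\}$ has $a_{yy}>\psi$. Hence $Q_e$ is a single-valued map from $J\cup\{1\}$ to itself. We claim that $Q_e(1)=1$.

- If $e=\ell$, this holds because $\sigma(1,\ell)<\psi$.
- If $e=s$, then $s<j$, so $\psi=\sigma^*$. The action $t=\mathsf{Min}_\psi(1,s)$ satisfies $a_{t1}>\sigma^*$. If $t$ were in $J$, then $\sigma(1,t)\ge\min\{a_{t1},a_{tt}\}>\sigma^*$. This is impossible for $t=j$ by definition, and for the other members of $J$ by Lemma 5(I). Hence $\Pi(t)=1$.

When $z=e$, the second input $y$ of the last gate is a periodic point of $Q_e$.

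If $y=1$, the output is $e$ by Lemma 3(V). Indeed, either $e=s$ and $a_{s1}>\varphi$, or $e=\ell$ and $\sigma(\ell,1)\le\varphi$.

If $y\in J$, then $Q_e(y)\in J$, because $y$ is periodic and $1$ is fixed. Thus $\mathsf{Min}_\psi(y,e)\in J$. Since $y\ge e$, Lemma 3(V) shows that the output is either $e$, or $m(e,y)$ with $\sigma(e,y)>\varphi$. In the latter case there are two possibilities:

- If $\sigma(e,y)>\psi$, then $m(e,y)=\mathsf{Min}_\psi(y,e)\in J$.
- Otherwise $\sigma(e,y)=\sigma^*$, and $m(e,y)=s$ because the payoffs are distinct.

We conclude that $G(e)\subseteq J\cup\{s\}\subseteq\{e,\dots,k\}$. If $e=\ell$, then (4) shows that $s$ is never $\varphi$-safe against $(e,y)$, so $s\notin G(e)$. This proves (3).

**Step 3: from a trap to a ratchet.** With $G$ and $s$ from Step 1 or Step 2, let $r$ be the smallest trap. For every $z<r$,
$$G(z)\text{ contains }s\text{ or an action smaller than }z. \tag{5}$$
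For $z=1$ this holds because $s\in G(1)$. For $1<z<r$ it holds because $z<s$ and $z$ is not a trap. Define
$$\Phi_0(z):=\begin{cases}
\mathsf{Keep}_r\bigl(G(z),z\bigr), & r=s,\\[2pt]
\mathsf{Keep}_r\Bigl(\mathsf{Keep}_{s-1}\bigl(\mathsf{Keep}_s(G(z),z),\,\star\bigr),\,z\Bigr), & r<s.
\end{cases}$$

We check that $\Phi_0(r)=\{r\}$. If $r=s$, this is immediate from (3). If $r<s$, the values of $G(r)$ are at least $r$ and differ from $s$. The gate $\mathsf{Keep}_s$ maps them into $\{r,\dots,s-1\}$. The gate $\mathsf{Keep}_{s-1}$ leaves these values unchanged, whatever its free input, and the last gate returns $r$.

Now let $z<r$. If $G$ returns an action $z'<z$, all subsequent gates keep it, so $z'\in\Phi_0(z)$. If $G$ returns $s$, then $r\in\Phi_0(z)$; in the case $r<s$, set the displayed free input to $r$. By (5), iterating $\Phi_0$ can lead from every $z<r$ to $r$.

Finally, replace each variable leaf of $\Phi_0$ by $\mathsf{Keep}_r(z,\star)$. This changes nothing when $z\le r$. When $z>r$, setting the new free inputs to $r$ produces the output $r$. The resulting formula is a ratchet toward $r$, and Proposition 6 completes the proof. ∎

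Call the game *irreducible* if the only closed sets containing action $1$ are $\{1\}$ and $S$.

**Corollary 9.** *Let Assumption 1 hold.*

*(I) If, under some protocol, $\mathbf i$ is stochastically stable in every society, then $(i,i)$ is super-dominant.*

*(II) In an irreducible game, either $(1,1)$ is super-dominant and only action $1$ is implementable, or all $k$ actions are implementable.*

*Proof.* If $(i,i)$ is not super-dominant, then Theorem 8 gives an implementable action different from $i$, which proves (I). For (II), irreducibility gives $\operatorname{cl}\{1,r\}=S$ for every $r\ne1$. ∎

Thus no change of protocol can make robust an equilibrium that fails Definition 1. In irreducible games there is also no middle ground between a robust prediction and complete control by the designer.

## 6 Extension: Entropic Agents in Large Random Games

Theorem 8 uses utilities with sharp aspiration levels. We now show that, in typical large games, the entropic agents of [1] are enough.

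A *random $k$-action coordination game* has independent uniform payoffs on $[0,1]$, conditioned on each diagonal entry being the largest in its column. It satisfies Assumption 1 almost surely.

**Theorem 10 (Complete steering by entropic agents).** *With probability tending to one as $k\to\infty$, every action of a random $k$-action coordination game is implementable by societies in which all agents are entropic.*

*Proof.* Before relabeling, the diagonal entries are independent, and each is distributed as the maximum of $k$ uniform variables. The ratios $U_{tx}:=a_{tx}/a_{xx}$, for $t\ne x$, are independent uniform variables on $[0,1]$ and are independent of the diagonal. This remains true after relabeling. Write $d_x:=a_{xx}$, and say that an event holds *with high probability* if its probability tends to one as $k\to\infty$.

Fix $n\ge2$ and put $T:=\{1,\dots,n\}$. For fixed $\xi>0$, the number of actions with $1-d_x\le\xi/k^2$ converges to a Poisson variable with mean $\xi$. Hence $k^2(1-d_n)$ is bounded in probability, and so is the size of
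$$B:=\{t:d_t\ge2d_n-d_1\}.$$

For $z\in T$, let $v_z:=\min_{y\in T\setminus\{z\}}a_{zy}$, with minimizer $y_z$. Let $r$ maximize $v_z$ over $T$, and let $v'$ be the second largest value. The off-diagonal entries of the $T\times T$ block converge in distribution to independent uniform variables. Therefore $\mathbb P(r=1)\to1/n$. Put
$$\tau:=1-\tfrac12(v_r+v'),\qquad\text{so that}\qquad v'+\tau<1<v_r+\tau.$$
For $y\in T$, the score $\min\{a_{tr},a_{ty}+\tau\}$ equals $d_r$ at $t=r$ and is smaller at every other $t$. Thus
$$\mathsf{Pes}_\tau(r,y)=r\qquad\text{for all }y\in T. \tag{6}$$

Now fix $z\in T\setminus\{r\}$, and consider the scores $\min\{a_{tz},a_{ty_z}+\tau\}$. Let $1-\gamma$ be the larger of $v'+\tau$ and the largest off-diagonal entry of the $T\times T$ block. Every $t\in T$ scores at most $1-\gamma$, and $1/\gamma$ is bounded in probability.

Given the diagonal and the block, the scores of the actions outside $T$ are independent and have a common continuous distribution. When $d_n>1-\gamma/2$, each exceeds $1-\gamma$ with probability at least $\gamma^2/4$. So, with high probability, the overall maximizer is the maximizer outside $T$. The latter is uniformly distributed on $S\setminus T$. Consequently, with high probability,
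$$s_z:=\mathsf{Pes}_\tau(z,y_z)\notin B\qquad\text{for all }z\in T\setminus\{r\}. \tag{7}$$

On the event (7), we have $d_r-d_{s_z}>d_1-d_n$. Choose $\tau'$ such that
$$d_1-d_n<\tau'<\min\Bigl\{d_1-d_{n+1},\ \min_{z\in T\setminus\{r\}}(d_r-d_{s_z})\Bigr\}.$$
By Lemma 4(II), $\mathsf{Opt}_{\tau'}(x,y)$ is $y$ if $d_y-d_x>\tau'$, and is $x$ if $d_y-d_x<\tau'$. This has three consequences:

- $\Gamma(x):=\mathsf{Opt}_{\tau'}(x,1)$ fixes the members of $T$ and sends all other actions to $1$;
- $\mathsf{Opt}_{\tau'}(r,y)=r$ for every $y$;
- $\mathsf{Opt}_{\tau'}(s_z,r)=r$ for every $z\in T\setminus\{r\}$.

Together with (6), these facts show that
$$\Phi(z):=\mathsf{Opt}_{\tau'}\Bigl(\mathsf{Pes}_\tau\bigl(\Gamma(z),\Gamma(\star)\bigr),\ \star\Bigr)$$
satisfies $\Phi(r)=\{r\}$ and $r\in\Phi(z)$ for every $z\in S$. It is a ratchet toward $r$, and all its gates are entropic.

By Lemma 11 in Appendix B, with high probability $\operatorname{cl}\{1,x\}=S$ for all $x\in T\setminus\{1\}$. Proposition 6 therefore implements every action with probability at least $1-1/n-o(1)$. Since $n$ was arbitrary, the theorem follows. ∎

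The ratchet in this proof uses both signs of the risk parameter. Risk-averse agents abandon every leading convention except the one with the best worst case among them. Risk-seeking agents then allow the abandoned positions to be lifted to that convention. Once two different conventions are held in place, responses to their mixtures generate all the remaining actions.

## 7 Concluding Remarks

For coordination games with distinct payoffs, we showed that super-dominance is exactly the condition under which BRM makes an equilibrium stochastically stable on every network and for every profile of risk attitudes. The condition is necessary under every protocol, and it becomes sufficient under every protocol when the equilibrium is also strongly maximin. When it fails, directed networks implement a nontrivial closed set of actions. In large random games, entropic agents implement every action with probability tending to one.

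Three questions are left open. First, Remark 2 shows that the exact robustness condition for logit choice is stricter than super-dominance, and we have not identified it. Second, the converse in Theorem 7 uses general expected-utility agents and a designed network. We do not claim it for entropic agents alone or for well-mixed populations. Third, the societies in Theorems 8 and 10 are directed and retain a vanishing minority who play other actions. It would be interesting to know which actions can be implemented unanimously, or on undirected networks.

## Appendix A Deferred Proofs

### A.1 Proof of Lemma 1

(I) If $\pi(1)\ge\frac12$, then
$$\pi=(2\pi(1)-1)\,\delta_1+\sum_{j\ne1}2\pi(j)\cdot\tfrac12(\delta_1+\delta_j).$$
Against $\delta_1$, action $1$ pays more than $t$. Against $\frac12(\delta_1+\delta_j)$, we have $a_{11}>\max\{a_{t1},a_{tj}\}$ and $a_{1j}>\min\{a_{t1},a_{tj}\}$. So $L_1$ strictly dominates $L_t$ on each component, and therefore on the mixture.

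(II) Let $v:=\min_xa_{1x}$. The lottery $L_1(\pi)$ pays $a_{11}$ with probability $\pi(1)$ and at least $v$ otherwise. The lottery $L_t(\pi')$ pays $a_{t1}<v$ with probability $\pi'(1)\ge1-\pi(1)$, and never pays more than $a_{11}$. ∎

### A.2 Proof of Lemma 3

It suffices to give nondecreasing utilities. Adding a sufficiently small multiple of the identity makes them strictly increasing and preserves the finitely many strict comparisons. In each gate, the inputs $x,y$ have weights $1-w,w$.

(I) Let $u$ vanish below $a_{rr}$ and be positive and strictly increasing on $[a_{rr},\infty)$. Take $w$ small. If $x\le r$, then $x$ uniquely maximizes $u(a_{tx})$, so it is the output. If $y\le r<x$, then $u$ vanishes on column $x$, and $y$ uniquely maximizes $u(a_{ty})$.

(II) Let $u$ vanish on $(-\infty,\varphi]$ and increase strictly within $[2,3]$ on $(\varphi,a_{11})$. Then take $w$ small, and set $u(a)=3/(2w)$ for $a\ge a_{11}$.

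If $x=1$, the output is $1$. If $a_{xx}\le\varphi$ and $y=1$, then $u$ vanishes on column $x$, so the output is again $1$.

Now let $x\ne1$ and $a_{xx}>\varphi$. Since $w$ is small, $x$ beats every other action, except possibly action $1$ when $y=1$. Its expected utility lies in $[2(1-w),3]$. When $y=1$, action $1$ obtains exactly $\frac32$ if $a_{1x}\le\varphi$, and at least $2(1-w)+\frac32>3$ otherwise. This gives $\mathsf{Pass}_\varphi$. Taking $\varphi$ below all payoffs gives $\mathsf{Veto}$.

(III) Let $u(a)=\mathbf 1_{\{a>\varphi\}}+\zeta a$. Choose $w<\frac12$ so small that $(1-w)a_{tx}+wa_{ty}$ always orders the actions as $a_{tx}$ does. Then choose $\zeta>0$ so small that every $\varphi$-safe action beats every other action.

(IV) Let $w=\frac14$ and
$$u(a)=\mathbf 1_{\{a>\varphi\}}\bigl(2-e^{-\lambda(a-\varphi)}\bigr),$$
with $\lambda$ large. A $\varphi$-safe action has expected utility $2-o(1)$ as $\lambda\to\infty$, while any other action has at most $\frac32$. Among safe actions, the agent minimizes $\frac34e^{-\lambda a_{tx}}+\frac14e^{-\lambda a_{ty}}$, and for large $\lambda$ the minimizer is $m(x,y)$.

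Suppose that no action is safe. Those with $a_{tx}>\varphi$ obtain exactly $\frac34u(a_{tx})>\frac34$, which is largest at $t=x$. All others obtain at most $\frac12$.

(V) Add $\frac1{10}\mathbf 1_{\{a\ge a_{rr}\}}$ to the utility in (IV). Actions that are not safe obtain at most $\frac34\cdot\frac{21}{10}<2$, which proves the first claim.

On the inputs $(r,y)$, only action $r$ receives the added term from the first input. If $a_{ry}>\varphi$, then $r$ obtains at least $2+\frac3{40}-o(1)$, and every other action obtains at most $2+\frac1{40}$. If no action is safe, the argument in (IV) gives the output $r$, with the bound $\frac12$ replaced by $\frac{21}{40}$. Finally, if $a_{ry}\le\varphi<\sigma(r,y)$ and $y>r$, then no safe action receives the added term from either input. The output is then $m(r,y)$, as in (IV). ∎

### A.3 Proof of Lemma 4

(I) Take $\beta=-\lambda<0$, and give the input $y\in T$ a weight proportional to $e^{\lambda a_{ty}}$. The agent chooses $t'$ to minimize
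$$\sum_{y\in T}e^{\lambda(a_{ty}-a_{t'y})}.$$
This sum equals $|T|$ for $t'=t$. For every other $t'$, it tends to infinity as $\lambda\to\infty$.

(II) Use weights proportional to $(1,e^{-|\beta|\tau})$. The entropic value of $t$ tends to $\max\{a_{tx},a_{ty}-\tau\}$ as $\beta\to+\infty$, and to $\min\{a_{tx},a_{ty}+\tau\}$ as $\beta\to-\infty$. There are finitely many input pairs, so one sufficiently large $|\beta|$ works for all of them. ∎

## Appendix B Auxiliary Lemma

**Lemma 11.** *For every fixed $r\ge2$, a random $k$-action coordination game satisfies $\operatorname{cl}\{1,r\}=S$ with high probability.*

*Proof.* We use the independent uniform variables $U_{tx}$ from Section 6. Logarithms are natural.

For $x\ne y$, consider the actions $t\notin\{x,y\}$ with $U_{tx}>U_{yx}$ and $U_{ty}>U_{xy}$. With high probability there are at least $k^{0.9}$ of them. Conditionally on $U_{yx}$, $U_{xy}$, and this set of actions, their points $(U_{tx},U_{ty})$ are independent and uniform in a rectangle. Let $D(x,y)$ consist of the actions whose points are coordinatewise maximal. Every member of $D(x,y)$ is undominated on $\{x,y\}$.

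The number of maximal points among $n$ such points has the law of the number of records in a random permutation of length $n$. Its mean is $\sum_{l\le n}1/l$, and its variance is at most its mean. By Chebyshev's inequality, with high probability,
$$\tfrac12\log k\le|D(x,y)|\le2\log k.$$
The set $D(x,y)$ depends only on columns $x$ and $y$. Given its size, it is a uniformly distributed subset of $S\setminus\{x,y\}$.

Reveal columns $1$ and $r$, choose fourteen members of $D(1,r)$, and divide them into seven pairs. Reveal their columns. The seven resulting sets $D$ are conditionally independent and lie in $\operatorname{cl}\{1,r\}$. With high probability they satisfy the size bounds above and are pairwise disjoint, since two independent uniform sets of these sizes meet with probability $O(\log^2k/k)$. Their union then contains a set $T$ of at least $3\log k$ actions whose columns have not been revealed.

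For fixed $t\ne t'$, the events $\{a_{t'y}>a_{ty}\}$, for $y\in T\setminus\{t,t'\}$, are conditionally independent and have probability $\frac12$. So the probability that some action fails to be undominated on $T$ is at most
$$k^2\,2^{-(3\log k-2)}=4k^{2-3\log2}\longrightarrow0.$$
With high probability, every action is undominated on $T\subseteq\operatorname{cl}\{1,r\}$, and hence belongs to $\operatorname{cl}\{1,r\}$. ∎
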